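# INTERSECTING RANDOM COPIES OF A SET: HALF-SPACES ARE EXTREMAL

Claude

*Autonomous unpublished manuscript*

*The binary perceptron is the intersection of $\alpha N$ images of a half-space under random isometries of the discrete cube. We ask which set of given measure makes such an intersection smallest. We prove that, at every density and every positive temperature, half-spaces minimize the free energy among all sets that are not governed by a few coordinates or by parity. Below capacity we also determine all the minimizers.*

## 1. Introduction

Let $\mu$ be the uniform probability on $\Sigma_N=\{-1,1\}^N$. An isometry $g$ of $\Sigma_N$ is given by a vector of signs $\xi$ and a permutation $\pi$, through $(g\sigma)_i=\xi_i\sigma_{\pi(i)}$. If $g$ is uniformly distributed and
$$H_N=\Big\{x\in\Sigma_N:\ \sum_{i\le N} x_i\ge\kappa\sqrt N\Big\},$$
then $g^{-1}H_N$ is a random half-space with a Bernoulli normal vector. Talagrand [18] studied the typical size of the intersection of $M=\lfloor\alpha N\rfloor$ such half-spaces.

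In this description, any set $A\subset\Sigma_N$ can take the place of $H_N$. Let $g_1,\dots,g_M$ be independent uniform isometries. The expected size of $\bigcap_k g_k^{-1}A$ is $2^N\mu(A)^M$ whatever the shape of $A$, but the typical size does depend on the shape. *Which shape makes it smallest?*

As in [18], we introduce a temperature. For a function $f$ on $\Sigma_N$, set
$$F_N(f)=\frac1N E\log\sum_{\sigma\in\Sigma_N}\exp\sum_{k\le M}f(g_k\sigma).$$
For $u:\mathbb R\to\mathbb R$, write $u_N(x)=u(N^{-1/2}\sum_i x_i)$. The model of [18] is the case $f=u_N$. For a set $A$, write
$$F_N(A,\beta)=F_N(-\beta1_{A^c}),\qquad F_N(A,\infty)=\frac1N E\log^+\operatorname{card}\bigcap_{k\le M}g_k^{-1}A .$$

Much is now known about constraints that depend on a single linear form. The replica-symmetric formula of [18] was extended to a wide class of activations in [1], and universality in the law of the patterns was proved in [12]. For Gaussian patterns, the preprint [14] gives a variational formula at all densities. The capacity $\alpha_*\approx0.833$ predicted in [8] for $\kappa=0$ was established in [3, 5], subject to numerical conditions verified in [16]. A general subset of $\Sigma_N$ lies outside all these models.

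Our question is also related to the Majority is Stablest theorem [11], which identifies the sets most likely to contain two correlated points. For predicates of fixed arity, [7] shows that noise stability governs the optimum of a random constraint satisfaction problem as $\alpha\to\infty$. At a fixed $\alpha$, correlations of all orders matter. We know of no earlier statement that half-spaces are extremal there, even among functions of one linear form.

Some sets must be excluded. Let $\chi(x)=\prod_i x_i$. If $A$ is one of $\{x_1=1\}$, $\{\chi=1\}$, $\{x_1\chi=1\}$, then at every $\alpha>0$ a positive fraction of the constraints form contradictory pairs. For small $\alpha$ and large $\beta$, these sets are therefore worse than half-spaces. To rule out such behavior, write $x_S=\prod_{i\in S}x_i$ and $\hat h(S)=\int h(x)x_S\,d\mu$. We call a sequence of sets $A_N\subset\Sigma_N$ **regular** if, for $h=1_{A_N}$ and each fixed $d$,
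$$\max_{i\le N}\sum_{S\ni i,\ |S|\le d}\big(\hat h(S)^2+\hat h(S^c)^2\big)\to0,\qquad \int h\chi\,d\mu\to0. \tag{1.1}$$
The complements of a regular sequence are regular. There are two main classes of examples.

(a) *Sets whose largest influence $\max_i\sum_{S\ni i}\hat h(S)^2$ tends to $0$.* Here $\sum_{|S|\ge N-d}\hat h(S)^2$ is at most $N/(N-d)$ times that influence, so (1.1) holds.

(b) *Sets invariant under a transitive group of permutations, with $\int h\chi\,d\mu\to0$.* Here the sum in (1.1) does not depend on $i$, so it is at most $2d/N$. This class allows sets $\{\sum x_i\in B_N\}$ with arbitrarily irregular $B_N\subset\mathbb Z$.

Let $z$ be a standard normal variable and $\Phi$ its distribution function. Our results are as follows.

**Theorem 1.1.** *Let $f_N:\Sigma_N\to[-D,0]$, and let $u:\mathbb R\to[-D,0]$ be nondecreasing. Assume that the law of $f_N$ under $\mu$ converges to that of $u(z)$, and that the sets $\{f_N>y\}$ are regular for all but countably many $y$. Then, for every $\alpha>0$,*
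$$\liminf_{N\to\infty}\big(F_N(f_N)-F_N(u_N)\big)\ge0 .$$

In particular, in the model of [18], nondecreasing Gaussian rearrangement of a bounded, almost everywhere continuous activation can only lower the free energy, up to $o(1)$.

We say that the sets $A_N$ **contain a slab** if $A_N\supset\{N^{-1/2}\sum x_i\in I\}$ for a fixed interval $I$ of positive length, however short or remote.

**Theorem 1.2.** *Let $A_N$ be regular, with $\mu(A_N)\to1-\Phi(\kappa)$ for some $\kappa\in\mathbb R$. For all $\alpha>0$ and $0<\beta<\infty$,*
$$\liminf_{N\to\infty}\big(F_N(A_N,\beta)-F_N(H_N,\beta)\big)\ge0 .$$
*If the sets $A_N$ contain a slab, this also holds for $\beta=\infty$.*

**Theorem 1.3.** *In either case of Theorem 1.2, assume that $\liminf F_N(H_N,\beta)>0$. Then $F_N(A_N,\beta)-F_N(H_N,\beta)\to0$ if and only if there are unit vectors $w^{1},w^{-1}\in\mathbb R^N$ such that*
$$\max_{s,i}|w_i^s|\to0,\qquad \mu\big(A_N\,\triangle\,\{x:\ w^{\chi(x)}\cdot x\ge\kappa\}\big)\to0. \tag{1.2}$$

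Thus a minimizer is a half-space on each of the two parity classes. The next statement is the only one that uses [3, 16].

**Corollary 1.4.** *Let $A_N$ be regular with $\mu(A_N)\to1/2$, and let $\alpha<\alpha_*$. With probability tending to $1$, at least $2^{(\alpha_*-\alpha-o(1))N}$ points belong to all but $o(N)$ of the sets $g_k^{-1}A_N$. If the sets $A_N$ contain a slab, that many points belong to all of them.*

A first moment bound shows that there are no such points when $\alpha>1$. So for every regular predicate of measure $1/2$, the transition occurs between $\alpha_*$ and $1$. We do not know whether the slab is needed at $\beta=\infty$, nor whether Theorem 1.3 holds without its positivity assumption.

## 2. Overview of proof

We replace the half-spaces by the new constraints one at a time and expand the logarithm in replicas, as is done for diluted models [4]. Each term asks for the probability that a random isometry sends $n$ given configurations into a given set. In Gaussian space, Neeman's extension [13] of Borell's inequality [2] says that half-spaces maximize this probability when the overlaps are nonnegative. Talagrand's positivity principle provides such overlaps. These tools are recalled in Section 3.

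On the cube, nonnegative overlaps do not suffice. Replicas can satisfy relations such as $\sigma^1\sigma^2\sigma^3\sigma^4=1$, which overlaps do not detect but a set with arithmetic structure does. Since we know nothing about the Gibbs measure, we remove all such relations by force: we keep only a random fraction $e^{-\varepsilon N}$ of the configurations. Section 4 shows that this costs $O(\sqrt\varepsilon)$ in free energy and leaves the replicas of *any* Gibbs measure in general position.

Section 5 transfers Neeman's inequality to configurations in general position, and Section 6 proves Theorem 1.1. Section 7 treats $\beta=\infty$. Section 8 proves Theorem 1.3 by extracting a strict gain from the term with two replicas.

Throughout, $K$ and $c$ are positive constants that do not depend on $N$ and may change from line to line. We write $R_{l,l'}=\sigma^l\cdot\sigma^{l'}/N$, and we call $\sigma$ *even* if $\chi(\sigma)=1$.

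## 3. Basic lemmas

Given an $n\times n$ correlation matrix $R$, let $(z_l)_{l\le n}$ be centered Gaussian with covariance $R$. Let $Y^1,\dots,Y^n\in\mathbb R^N$ be such that the columns $(Y_i^l)_{l\le n}$ are independent copies of $(z_l)$.

**Lemma 3.1.** *Assume that $R$ has nonnegative entries. If $p_l:\mathbb R^N\to[0,1]$ and $Ep_l(Y^l)=\Phi(\kappa_l)$, then*
$$E\prod_{l\le n}p_l(Y^l)\le P(\forall l,\ z_l\le\kappa_l).$$

**Proof.** For indicator functions this is [13, Theorem 1.4]. The left side is linear in each $p_l$. By the bathtub principle, we can replace the $p_l$ one after another by indicators with the same means without decreasing it. □

**Lemma 3.2.** *Fix $n=2$, $R_{1,2}=r\in(0,1)$ and $\kappa\in\mathbb R$. Let $p=p_N:\mathbb R^N\to[0,1]$ satisfy $Ep(Y^1)\to\Phi(\kappa)$ and $Ep(Y^1)p(Y^2)\to P(z_1,z_2\le\kappa)$. Then there are unit vectors $w$ such that*
$$E|p(Y^1)-1_{\{w\cdot Y^1\le\kappa\}}|\to0.$$

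**Proof.** Replace the first factor by an indicator $1_B$, and then the second, as in Lemma 3.1. The dimension-free stability theorem [10, Theorem 1.4] says that two sets that nearly attain equality are close in measure to half-spaces. So $B$ differs from some $\{w\cdot y\le\kappa\}$ by a set of measure $o(1)$.

Let $\psi(t)=\Phi((\kappa-rt)/\sqrt{1-r^2})$. Since $E1_B(Y^1)p(Y^2)\ge P(z_1,z_2\le\kappa)-o(1)$, we get
$$E\big(\psi(w\cdot Y^2)-\psi(\kappa)\big)\big(1_{\{w\cdot Y^2\le\kappa\}}-p(Y^2)\big)\le o(1).$$
The two factors have the same sign and $\psi$ is strictly decreasing, which proves the claim. □

The next lemma is the positivity principle, in the uniform version of [15, Theorem 1].

**Lemma 3.3.** *For each $\theta>0$ there is a random function $\zeta$ on $\Sigma_N$ with the following properties. It is a mixture of centered Gaussian processes whose variances are bounded by a number depending only on $\theta$. For every probability $\nu$ on $\Sigma_N$, the probability $\nu_\zeta\propto e^{\zeta}\nu$ satisfies $E\nu_\zeta^{\otimes2}(R_{1,2}\le-\theta)\le\theta$.*

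By Jensen's inequality, adding an independent $\zeta$ to a Hamiltonian changes the expected logarithm of the partition function by at most $K$. Also, $E\max_\sigma|\zeta(\sigma)|\le K\sqrt N$.

**Lemma 3.4.** *Let $T\subset\{-1,1\}^n$ consist of $q$ points, any two of which differ in at least $\gamma n$ coordinates. For uniform $\xi$, and with $K$ depending only on $\gamma>0$,*
$$P\Big(\max_{\sigma\in T}\xi\cdot\sigma<\sqrt n\Big)\le Kq^{-1/K}.$$

**Proof.** Consider $q$ vectors $t$ at mutual Euclidean distances at least $a$, with entries bounded by $b$. The Sudakov minoration for Bernoulli processes [20, Chapter 5] states that $E\max\xi\cdot t\ge c\min(a\sqrt{\log q},a^2/b)$. As $\log q\le n$, this gives $E\max_T\xi\cdot\sigma/\sqrt n\ge c\sqrt{\log q}$. This maximum is a convex $1$-Lipschitz function of $\xi$, so it has subgaussian tails around its mean, with universal constants [17]. □

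## 4. A priori estimates

Let $f_1,\dots,f_M$ take values in $[-D,0]$. For $C\subset\Sigma_N$, put $Z(C)=\sum_{\sigma\in C}\exp\sum_kf_k(g_k\sigma)$. For nonempty $C$, the bounded differences inequality gives
$$E\exp\lambda\big(\log Z(C)-E\log Z(C)\big)\le\exp(\lambda^2MD^2/8). \tag{4.1}$$

**Lemma 4.1.** *If $C\neq\emptyset$ and $L=\lceil N/\mu(C)\rceil$, then*
$$0\le E\log Z(\Sigma_N)-E\log Z(C)\le\log L+D\sqrt{M\log L}.$$

**Proof.** A given point is missed by $L$ random translates of $C$ with probability at most $e^{-N}$. Hence some $L$ translates $C_j$ cover $\Sigma_N$, and $Z(\Sigma_N)\le L\max_jZ(C_j)$. Translations are isometries, so each $Z(C_j)$ has the law of $Z(C)$. We conclude by (4.1). □

We say that $\sigma^1,\dots,\sigma^n$ are **$\delta$-free** if, for each $l$ and each map $\varphi:\{-1,1\}^{n-1}\to\{-1,1\}$,
$$\operatorname{card}\{i:\ \sigma^l_i\ne\varphi((\sigma_i^j)_{j\ne l})\}\ge\delta N .$$

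Fix $0<\varepsilon<1/10$. Choose $\delta>0$ such that a Hamming ball of radius $\delta N$ has at most $e^{\varepsilon N/2}$ points. Let $C$ contain each even point independently with probability $e^{-\varepsilon N}$, and condition on the event $\mu(C)\ge e^{-2\varepsilon N}$. By Chebyshev's inequality, the probability of this event tends to $1$.

**Lemma 4.2.** *Let $W>0$ be a function on $\Sigma_N$ independent of $C$. Draw $n$ independent points from $G\propto W1_C$. Except with probability $K(n)e^{-\varepsilon N/2}$, the distinct points among them are $\delta$-free.*

**Proof.** It suffices to prove this without the conditioning, setting $G=0$ when $C$ is empty. For $J\subsetneq\{1,\dots,n\}$, let $V=V((\sigma^j)_{j\in J})$ be the set of points, other than the $\sigma^j$ themselves, that lie within distance $\delta N$ of some coordinatewise function of $(\sigma^j)_{j\in J}$. Then $\operatorname{card}V\le2^{2^n}e^{\varepsilon N/2}$.

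If freeness fails at a point $\tau$, then $C$ meets $V$ for $J=\{j:\sigma^j\ne\tau\}$. For fixed $J$, the probability of this is at most
$$\sum_{(\sigma^j)_{j\in J}}\ \sum_{\tau\in V}E\Big(1_{\{\tau\in C\}}\prod_{j\in J}G(\sigma^j)\Big).$$
Since $\tau$ is none of the $\sigma^j$, adding it to $C$ cannot increase the product. Each expectation is therefore at most $e^{-\varepsilon N}E\prod_{j\in J}G(\sigma^j)$, and the sum is at most $2^{2^n}e^{-\varepsilon N/2}$. □

## 5. Relating the cube with Gaussian space

The first lemma shows that, on a free family, only the two ends of the Fourier spectrum matter.

**Lemma 5.1.** *Let $\sigma^1,\dots,\sigma^n$ be $\delta$-free. For all functions $w$ and $W$ with $|W|\le1$,*
$$\big|E\,w(g\sigma^1)W(g\sigma^2,\dots,g\sigma^n)\big|^2\le\sum_S\hat w(S)^2\,\omega\big(\min(|S|,N-|S|)\big),$$
*where $\omega(0)=1$ and $\omega(j)=\min(1,e\sqrt j\,e^{-\delta j})$ for $j\ge1$.*

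**Proof.** Group the coordinates $i$ according to the value of $(\sigma_i^l)_{l\ge2}$. In each group, form as many disjoint pairs as possible on which $\sigma^1$ takes opposite values. The total number of pairs is the distance from $\sigma^1$ to the nearest coordinatewise function of the other points, so it is at least $\delta N$.

Let $t$ exchange the two coordinates of each pair independently with probability $1/2$. Then $gt$ is uniform, $t$ fixes $\sigma^2,\dots,\sigma^n$, and
$$E_t\,w(gt\sigma^1)=\sum_S\hat w(S)\,(g\sigma^1)_S\,1_{\{\pi(S)\text{ splits no pair}\}} .$$
Given $\pi$, these terms are orthogonal. By Cauchy–Schwarz, it remains to show that a uniform set of size $j$ splits no pair with probability at most $\omega(\min(j,N-j))$.

By complementation, assume $1\le j\le N/2$. A set that contains each coordinate independently with probability $j/N$ splits no pair with probability at most $(1-j/N)^{\delta N}\le e^{-\delta j}$. It has size $j$ with probability at least $j^je^{-j}/j!\ge1/(e\sqrt j)$. Conditioning on the size finishes the proof. □

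For $h=1_B$, $0<\rho<1$ and $s=\pm1$, define on $\mathbb R^N$
$$Q_s(x)=\sum_S\rho^{|S|}\big(\hat h(S)+s\hat h(S^c)\big)x_S,\qquad p_s=\min(1,\max(0,Q_s)).$$
On $\Sigma_N$, the polynomial $Q_s$ is the usual noise operator applied to $(1+s\chi)h$. Hence $0\le Q_s\le1+\rho^N$ there. If $\sigma$ and $\tau$ differ in $m$ coordinates, $\pi(S)$ meets these coordinates with probability at most $|S|m/N$. Orthogonality then gives
$$E\big(Q_s(g\sigma)-Q_s(g\tau)\big)^2\le K(\rho)\,m/N. \tag{5.1}$$

In the next statement, $N$ may run through a subsequence.

**Proposition 5.2.** *For $l\le n$, let $B^l=B^l_N$ be regular, with associated functions $Q^l_s,p^l_s$. Let $\sigma^1,\dots,\sigma^n$ be even and $\delta$-free, with overlap matrices converging to $R$. If $\rho=\rho_N\to1$ slowly enough, then*
$$P(\forall l,\ g\sigma^l\in B^l)=\frac12\sum_{s=\pm1}E\prod_{l\le n}p^l_s(Y^l)+o(1), \tag{5.2}$$
$$E|Q_s^l(Y^l)-p_s^l(Y^l)|\to0,\qquad Ep_s^l(Y^l)=\mu(B^l)+o(1). \tag{5.3}$$
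*Consequently, if $R$ has nonnegative entries and $\mu(B^l)\to\Phi(\kappa_l)$ with $\kappa_l\in[-\infty,\infty]$, then*
$$\limsup P(\forall l,\ g\sigma^l\in B^l)\le P(\forall l,\ z_l\le\kappa_l). \tag{5.4}$$

**Proof.** By a diagonal argument, it suffices to work at fixed $\rho$ and to allow an additional error $K(n,\delta)(1-\rho)$ in (5.2).

*Step 1: smoothing.* The function $x\mapsto Q_{\chi(x)}(x)$ has Fourier coefficients $(\rho^{|S|}+\rho^{N-|S|})\hat h(S)$. For $j\le N/2$,
$$|1-\rho^j-\rho^{N-j}|\le j(1-\rho)+\rho^{N/2}.$$
Since $j^2\omega(j)$ is bounded, Lemma 5.1 lets us replace each $1_{B^l}$ in turn by this function, with total error $K(n,\delta)(1-\rho)+o(1)$. The $\sigma^l$ are even, so $\chi(g\sigma^l)=\chi(\xi)$. We are left with
$$\frac12\sum_sE\,(1+s\chi(\xi))\prod_lQ^l_s(g\sigma^l).$$

*Step 2: removing the parity.* Let $t$ flip the first coordinate. Replacing $g$ by $gt$ preserves its law and changes the sign of $\chi(\xi)$. By (5.1), it changes the product by $O(N^{-1/2})$ in $L^1$. So the term containing $\chi(\xi)$ is $o(1)$.

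*Step 3: making the columns independent.* Passing to subsequences, assume that the empirical law of the columns $(\sigma^l_i)_{l\le n}$ converges. Draw $N$ independent columns from the limit, independently of $g$. Reorder them to agree with the columns of $(\sigma^l)$ in as many places as possible, and call the resulting rows $\tau^l$.

The expected number of disagreements is $o(N)$. By (5.1), we may replace $g\sigma^l$ by $X^l=g\tau^l$. The columns of $(X^l)$ are independent and centered, with covariance $R$.

*Step 4: invariance.* We follow [6, 9, 11] to show that, for every Lipschitz function $\Psi$ on $\mathbb R^n$,
$$E\Psi\big((Q^l_s(X^l))_l\big)-E\Psi\big((Q^l_s(Y^l))_l\big)\to0. \tag{5.5}$$
Truncating $Q^l_s$ at degree $d$ costs at most $2\rho^d$ in $L^2$ on either side. Also, $\Psi$ is a uniform limit of functions with bounded third derivatives. So assume that the degrees are at most $d$ and that $\Psi$ is such a function.

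Replace the columns of $X$ by those of $Y$ one at a time. Each polynomial is affine in column $i$, and the first two moments of the two columns agree. By Taylor's formula and hypercontractivity, the $i$th replacement costs at most $K\sum_lI_{i,l}^{3/2}$, where $I_{i,l}$ is the sum of the squared coefficients of $Q_s^l$ over $S\ni i$. We have $\sum_iI_{i,l}\le2d$, and $\max_iI_{i,l}\to0$ by (1.1). This proves (5.5).

Taking for $\Psi$ the product of the coordinates truncated to $[0,1]$ gives (5.2). Taking the distance from one coordinate to $[0,1]$ gives the first part of (5.3). The second part follows because $EQ^l_s(Y^l)=\mu(B^l)+s\int_{B^l}\chi\,d\mu$. Finally, Lemma 3.1 gives (5.4). □

## 6. The cavity method: exchanging one constraint

Assume the hypotheses of Theorem 1.1. Put $b=1-e^{-D}$, $h_N=1-e^{f_N}$ and $v=1-e^u$. Both functions take values in $[0,b]$, and $v$ is nonincreasing. Define
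$$\Delta_n(\sigma^1,\dots,\sigma^n)=E\prod_{l\le n}v_N(g\sigma^l)-E\prod_{l\le n}h_N(g\sigma^l),$$
so that $|\Delta_n|\le b^n$.

**Lemma 6.1.** *Given $n$ and $\delta,\eta>0$, there is $\theta>0$ such that the following holds for large $N$. If $\sigma^1,\dots,\sigma^n$ are even, the distinct points among them are $\delta$-free, and all their overlaps exceed $-\theta$, then $\Delta_n\ge-\eta$.*

**Proof.** Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\theta\to0$. We may assume that the distinct points have fixed multiplicities $a_l$ and that their overlap matrices converge. The limit has nonnegative entries. Write
$$h_N^a=\int_0^bat^{a-1}1_{\{h_N\ge t\}}\,dt .$$
For almost every $t$, the sets $\{h_N\ge t\}$ are regular, and their measures converge to the Gaussian measure of the left half-line $\{v\ge t\}$. By (5.4) and Fatou's lemma,
$$\limsup E\prod_l h_N(g\sigma^l)^{a_l}\le E\prod_lv(z_l)^{a_l},$$
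where the products run over the distinct points. By the central limit theorem, the right side is the limit of $E\prod_l v_N(g\sigma^l)^{a_l}$. This is a contradiction. □

Take $C$ as in Section 4 and $\zeta$ as in Lemma 3.3, independent of each other and of the $g_k$. For $0\le k\le M$, set
$$\mathcal H_k(\sigma)=\sum_{j\le k}f_N(g_j\sigma)+\sum_{k<j\le M}u_N(g_j\sigma),\qquad \Lambda_k=E\log\sum_{\sigma\in C}e^{\mathcal H_k(\sigma)+\zeta(\sigma)}.$$
Let $\langle\cdot\rangle_k$ denote averages for the Gibbs measure on $C$ whose Hamiltonian is $\mathcal H_k+\zeta$ with the $k$th term deleted. This measure is independent of $g_k$. Expanding the logarithms gives
$$\Lambda_k-\Lambda_{k-1}=E\log\frac{1-\langle h_N(g_k\sigma)\rangle_k}{1-\langle v_N(g_k\sigma)\rangle_k}=\sum_{n\ge1}\frac1nE\langle\Delta_n\rangle_k . \tag{6.1}$$

**Proposition 6.2.** *Given $\varepsilon$ and $\eta>0$, we can choose $\theta$ in Lemma 3.3 so that, for large $N$ and all $1\le k\le M$,*
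$$\Lambda_k-\Lambda_{k-1}\ge\tfrac12E\langle\Delta_2^+\rangle_k-\eta .$$

**Proof.** It suffices to show that $\sum_n n^{-1}E\langle\Delta_n^-\rangle_k\le\eta$. Choose $n_0$ with $\sum_{n>n_0}b^n\le\eta/2$. Apply Lemma 6.1 to each $n\le n_0$, with $\eta/(4n_0)$ in place of $\eta$. By Lemmas 3.3 and 4.2, its hypotheses fail with probability at most $n^2\theta+o(1)$, uniformly in $k$. Taking $\theta$ small enough completes the proof. □

**Proof of Theorem 1.1.** By Lemma 4.1,
$$F_N(f_N)\ge\Lambda_M/N-o(1),\qquad F_N(u_N)\le\Lambda_0/N+K\sqrt\varepsilon+o(1),$$
where $K$ depends only on $\alpha$ and $D$. Summing Proposition 6.2 over $k$, we obtain
$$F_N(f_N)-F_N(u_N)\ge\frac1{2N}\sum_{k\le M}E\langle\Delta_2^+\rangle_k-\alpha\eta-K\sqrt\varepsilon-o(1). \tag{6.2}$$
Let $N\to\infty$, and then $\eta,\varepsilon\to0$. □

Taking $f_N=-\beta1_{A_N^c}$ and $u=-\beta1_{(-\infty,\kappa)}$ proves Theorem 1.2 for finite $\beta$.

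## 7. Zero temperature

We need to know that one more hard constraint rarely removes almost all the mass. Estimates of this kind are due to Talagrand [19] for half-spaces and to Nakajima and Sun [12] for slabs. We include a proof, which borrows the use of blocks from [12].

**Lemma 7.1.** *Fix $\delta>0$ and an interval $I$ of positive length. Let $G$ be a probability on $\Sigma_N$ whose atoms are at most $e^{-\delta N}$, and let $X=G(\{\sigma:\xi\cdot\sigma/\sqrt N\in I\})$. Then, with $K$ depending only on $\delta$ and $I$,*
$$P(X\le e^{-w})\le K\exp(-\sqrt w/K)\qquad(0\le w\le\sqrt N).$$

**Proof.** Choose $\gamma>0$ such that a ball of radius $2\gamma N$ has at most $e^{\delta N/2}$ points.

Consider first a set of at least $q$ points, separated as in Lemma 3.4. If the proportion of its points with $\xi\cdot\sigma\ge\sqrt n$ is at most $1/(2q)$, a random subset of size $q$ misses them with probability at least $1/2$. Therefore
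$$P\big(\text{this proportion is at most }1/(2q)\big)\le Kq^{-1/K}. \tag{7.1}$$

Let $I\supset[x_0-\eta,x_0+\eta]$ with $0<\eta\le1$. Let $m\le N^{1/4}$ be a large integer, and put $q=\lceil e^{\eta^2m/32}\rceil$ and $L=\lceil e^{m^2}\rceil$. Draw a sample $T$ of $L$ independent points from $G$. Except with probability $L^2e^{-\delta N/2}$, their mutual distances are at least $2\gamma N$. In that case there is a partition of the coordinates into $m$ blocks $J_1,\dots,J_m$ of nearly equal sizes such that any two points of $T$ differ on at least a fraction $\gamma$ of each block. Indeed, Hoeffding's inequality shows that a random partition fails with probability at most $mL^2e^{-cN/m}<1$.

Set $X_j(\sigma)=N^{-1/2}\sum_{i\in J_j}\xi_i\sigma_i-x_0/m$. Let $T_j$ consist of the points of $T$ whose first $j$ partial sums lie in $[-\eta,\eta]$. Condition on the first $j-1$ blocks, and suppose that $\operatorname{card}T_{j-1}\ge2q$. At least half of the points of $T_{j-1}$ have current partial sums of the same sign, say nonpositive.

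By (7.1), a proportion at least $1/(2q)$ of these points have $X_j\ge0$, except with probability $Kq^{-1/K}$. Since $P(|X_j|>\eta)\le2e^{-\eta^2m/16}$, a proportion at most $1/(4q)$ have $|X_j|>\eta$, except with probability $8qe^{-\eta^2m/16}$. Thus
$$\operatorname{card}T_j\ge\operatorname{card}T_{j-1}/(8q),$$
except with probability $Ke^{-m/K}$.

As $(8q)^{m+1}\le L$, we can iterate up to $j=m$. So the sample meets the slab, except with probability $Ke^{-m/K}$. When $X\le1/(2L)$, the sample misses the slab with conditional probability at least $1/2$. Hence $P(X\le1/(2L))\le Ke^{-m/K}$. For large $w$ take $m=\lfloor\sqrt w\rfloor-1$, and for bounded $w$ increase $K$. □

Let $Z_\beta$ be the partition function defining $F_N(A_N,\beta)$, so that $Z_\infty=\operatorname{card}\bigcap_kg_k^{-1}A_N$.

**Proposition 7.2.** *If the sets $A_N$ contain a slab, then*
$$\lim_{\beta\to\infty}\limsup_{N\to\infty}E\Big|\frac1N\log^+Z_\infty-F_N(A_N,\beta)^+\Big|=0 .$$

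**Proof.** Fix $\delta>0$ and let $\ell(x)=\log\max(x,e^{\delta N})$. Pass from $Z_\beta$ to $Z_\infty$ by making the constraints hard one at a time. At step $k$, let $Z'$ and $G$ be the partition function and the Gibbs measure without the $k$th constraint.

If $Z'\le e^{\delta N}$, the value of $\ell$ does not change. Otherwise the atoms of $G$ are at most $e^{-\delta N}$, and $\ell$ decreases by at most
$$\min\big(N,\log(1+e^{W-\beta})\big),\qquad W=-\log G(g_k^{-1}A_N).$$
For large $\beta$, the expectation of this quantity over $g_k$ is at most
$$e^{-\beta/2}+\frac\beta2P(W>\beta/2)+\int_{\beta/2}^NP(W>w)\,dw .$$
By Lemma 7.1, this is at most $Ke^{-\sqrt\beta/K}+KNe^{-N^{1/4}/K}$. Since $Z_\infty\le Z_\beta$ and $0\le\ell-\log^+\le\delta N$, we get
$$\limsup_N\frac1NE|\log^+Z_\beta-\log^+Z_\infty|\le\delta+Ke^{-\sqrt\beta/K}.$$
By (4.1), $N^{-1}\log^+Z_\beta-F_N(A_N,\beta)^+\to0$ in $L^1$. Let $\beta\to\infty$, and then $\delta\to0$. □

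Applying Proposition 7.2 to both $A_N$ and $H_N$ completes the proof of Theorem 1.2.

**Proof of Corollary 1.4.** Take $\kappa=0$ and $\alpha<\alpha'<\alpha_*$. By [3, 16], the intersection of $\Sigma_N$ with $\lfloor\alpha'N\rfloor$ half-spaces with Gaussian normals is nonempty with probability bounded away from $0$. By concentration as in (4.1), the free energy of that model is at least $-o(1)$ for each finite $\beta$.

Exchange Gaussian for Bernoulli normals by the expansion (6.1), without $C$ or $\zeta$. Each term tends to $0$ uniformly, by the central limit theorem, so the same bound holds for $H_N$. By Jensen's inequality, deleting one constraint increases $E\log Z_\beta$ by at least $\log(2/(1+e^{-\beta}))-o(1)$. Theorem 1.2 now gives, at density $\alpha$,
$$\liminf F_N(A_N,\beta)\ge(\alpha'-\alpha)\log\frac2{1+e^{-\beta}} .$$
Points that violate more than $N/\beta$ constraints contribute at most $1$ to $Z_\beta$ in total, and every other point contributes at most $1$. The first assertion follows from (4.1), on letting $\beta\to\infty$ and $\alpha'\to\alpha_*$. The second follows from Proposition 7.2. □

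## 8. Proof of Theorem 1.3

Assume first that (1.2) holds. For a unit vector $w$ with $\max_i|w_i|\to0$, the sum $\sum_iw_i^2\sigma^l_{\pi(i)}\sigma^{l'}_{\pi(i)}$ has mean $R_{l,l'}$ and variance $o(1)$. Conditioning on $\chi(\xi)$ amounts to modifying a single sign. The central limit theorem therefore gives, uniformly over even $\sigma^1,\dots,\sigma^n$,
$$P(\forall l,\ g\sigma^l\notin A_N)=P(\forall l,\ g\sigma^l\notin H_N)+o(1).$$
Use (6.1) with $\zeta=0$ and with $C$ the set of all even points. Together with Lemma 4.1, this gives $F_N(A_N,\beta)-F_N(H_N,\beta)\to0$ for finite $\beta$. Proposition 7.2 extends this to $\beta=\infty$.

Assume now that (1.2) fails. Restrict $N$ to a subsequence along which the sum of the two quantities in (1.2) is bounded away from $0$, for every choice of $w^{\pm1}$.

**Lemma 8.1.** *Given $0<r_1<r_2<1$, there is $c>0$ such that, for large $N$ and all even $\sigma^1,\sigma^2$ with $r_1\le R_{1,2}\le r_2$,*
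$$P(g\sigma^1,g\sigma^2\notin H_N)-P(g\sigma^1,g\sigma^2\notin A_N)\ge c .$$

**Proof.** Otherwise, along a further subsequence, $R_{1,2}\to r\in(0,1)$ and the difference is at most $o(1)$. Translating both points by a suitable even point makes them $\delta$-free for some $\delta=\delta(r)>0$, and does not change the probabilities.

Apply Proposition 5.2 to $A_N^c$. By Lemma 3.1, each of the two expectations in (5.2) must converge to $P(z_1,z_2\le\kappa)$. So, for each $s$, Lemma 3.2 and (5.3) show that $Q_s(Y^1)$ is within $o(1)$ in $L^1$ of the indicator of a half-space of measure $\Phi(\kappa)$. As $Q_s(Y^1)$ is bounded in $L^2$, its vector of linear coefficients has norm at least $\Phi'(\kappa)-o(1)$. That vector is $\rho a^s$, where
$$a^s=\int_{A_N^c}x\,d\mu_s(x),\qquad \mu_s=\mu(\,\cdot\mid\chi=s).$$

Let $w^s=-a^s/\|a^s\|$. By (1.1), $\max_i|w_i^s|\to0$, so $w^s\cdot x$ is asymptotically standard normal under $\mu_s$. Also, $\mu_s(A_N^c)\to\Phi(\kappa)$. Hence
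$$\int(w^s\cdot x-\kappa)\big(1_{A_N^c}-1_{\{w^s\cdot x<\kappa\}}\big)\,d\mu_s=\Phi'(\kappa)-\|a^s\|+o(1)\le o(1).$$
The integrand equals $|w^s\cdot x-\kappa|$ where the two indicators differ, and $0$ elsewhere. Thus (1.2) holds along this subsequence, a contradiction. □

It remains to show that such overlaps occur. We use the notation of Section 6, with $f_N=-\beta1_{A_N^c}$ and $b=1-e^{-\beta}$.

**Lemma 8.2.** *Assume that $0<\beta_0\le\beta<\infty$ and $\liminf F_N(H_N,\beta)>4\gamma>0$. There are $0<r_1<r_2<1$, depending only on $\alpha,\kappa,\beta_0,\gamma$, such that for small $\varepsilon,\eta$, large $N$ and $k\le M/2$,*
$$E\langle1_{\{r_1\le R_{1,2}\le r_2\}}\rangle_k\ge r_1/2 .$$

**Proof.** For small $\varepsilon$ and $\eta$, Lemma 4.1 and Proposition 6.2 give $\Lambda_k\ge3\gamma N$. Apply Lemma 4.1 and (4.1) to $\mathcal H_k$, given $C$. They show that $\sum_{\sigma\in C}e^{\mathcal H_k(\sigma)}\ge e^{2\gamma N}$ with probability $1-o(1)$.

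All the terms of $\mathcal H_k$ are nonpositive, and $\max|\zeta|=o(N)$ in probability. So, even after one or two terms are deleted, the atoms of the Gibbs measure are at most $e^{-\gamma N}$ with probability $1-o(1)$. Counting the points of a ball, we find $r_2=r_2(\gamma)\in(0,1)$ such that $R_{1,2}>r_2$ has probability $o(1)$ for all these measures.

To bound the overlap from below, fix $j>M/2$. Write the $j$th factor as $U(\xi^j\cdot\sigma/\sqrt N)$, where $U=e^u$ and $\xi^j$ is uniform. Let $\langle\cdot\rangle'$ be the average with both terms $k$ and $j$ deleted. For a fixed coordinate $i$, put
$$S(\sigma)=N^{-1/2}\sum_{i'\ne i}\xi^j_{i'}\sigma_{i'},\qquad U^\pm_l=U(S(\sigma^l)\pm N^{-1/2}).$$
Compare the values of $\langle\sigma_i\rangle_k$ at $\xi^j_i=1$ and at $\xi_i^j=-1$. Their difference is a fraction with denominator at most $1$ and with numerator
$$\big\langle1_{\{\sigma^1_i\ne\sigma_i^2\}}(U_1^+U_2^+-U_1^-U_2^-)\big\rangle' .$$
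The quantity inside this bracket is nonnegative because $U$ is nondecreasing.

Suppose that $\sigma^1_i\ne\sigma^2_i$ and $R_{1,2}\ge-1/2$. Write $S(\sigma^1)=a+a'$ and $S(\sigma^2)=a-a'$, where $a$ collects the coordinates on which the two points agree. There are at least $N/4$ of these, and $a$ is independent of $a'$. By symmetry and Chebyshev's inequality, $P(-2\le a'\le0)\ge3/8$. By the de Moivre–Laplace theorem, the event
$$-2\le a'\le0,\qquad\kappa-N^{-1/2}\le a+a'<\kappa+N^{-1/2}$$
therefore has probability at least $c/\sqrt N$. On this event, $U_1^+U_2^+-U_1^-U_2^-\ge b$.

Since $\langle R_{1,2}\rangle'\ge0$, we have $\langle1_{\{R_{1,2}\ge-1/2\}}\rangle'\ge1/3$. When $R_{1,2}\le r_2$, the two points differ in at least $(1-r_2)N/2$ coordinates. Summing over $i$, we obtain
$$E\langle\xi^j\cdot\sigma/\sqrt N\rangle_k\ge c_1,$$
where $c_1>0$ depends only on $\kappa,\beta_0,\gamma$.

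Let $\Xi=\sum_{j>M/2}\xi^j$, so that $E\|\Xi\|^2\le MN$. By Cauchy–Schwarz,
$$c_1M/2\le E\,\Xi\cdot\langle\sigma\rangle_k/\sqrt N\le\big(MN\,E\langle R_{1,2}\rangle_k\big)^{1/2}.$$
Thus $E\langle R_{1,2}\rangle_k\ge2r_1$ for $r_1=\min(c_1^2\alpha/10,r_2/2)$. It follows that $R_{1,2}\ge r_1$ has probability at least $r_1$, which proves the lemma. □

Lemmas 8.1 and 8.2 give $E\langle\Delta_2^+\rangle_k\ge cb^2r_1/2$ for $k\le M/2$, with $c$ and $r_1$ independent of $\varepsilon$ and $\eta$. By (6.2), along our subsequence,
$$\liminf\big(F_N(A_N,\beta)-F_N(H_N,\beta)\big)\ge\alpha cb^2r_1/8>0. \tag{8.1}$$
This proves the theorem for finite $\beta$.

For $\beta=\infty$, note that $F_N(H_N,\infty)\le F_N(H_N,\beta)^+ +o(1)$ for every finite $\beta$. So a single $\gamma$ works in Lemma 8.2 for all $\beta\ge1$, and the gap in (8.1) is uniform in $\beta\ge1$. Proposition 7.2 carries it to $\beta=\infty$. □
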